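# Serial Stochastic Gradient Descent on the Regularized Risk in Cube-Root Parallel Time

Claude

*Autonomous unpublished manuscript*

## Abstract

Each update of stochastic gradient descent (SGD) reads the result of the one before. We show that for linear predictors the whole serial run can nevertheless be computed in parallel. In dimension $d$, all $T$ iterates can be found to accuracy $\epsilon$ with depth $T^{1/3}$ and work $T^{1+\delta}d$, for any fixed $\delta>0$. These bounds omit factors polylogarithmic in $T/\epsilon$ and charge unit cost for scalar computations on a single loss. With step sizes of order $1/\sqrt t$, the depth falls to $T^{1/6}$ and the work is almost linear in the number of non-zeros that SGD reads. The result holds for every dataset, every order of the examples and every smooth convex loss. With implicit steps it also covers non-smooth losses such as the hinge. No regularity of second derivatives is assumed.

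## 1 Introduction

Given data $\mathbf x_1,\dots,\mathbf x_m\in\mathbb R^d$, convex losses $\ell_i$ and $\lambda\ge0$, a linear predictor is trained by minimizing

$$P(\mathbf w)=\frac\lambda2\|\mathbf w\|^2+\frac1m\sum_{i=1}^m\ell_i(\langle\mathbf w,\mathbf x_i\rangle).\tag{1}$$

SGD visits examples $i_1,\dots,i_T$ and performs the updates

$$\mathbf w_t=(1-\eta_t\lambda)\mathbf w_{t-1}-\eta_t\,\ell'_{i_t}(\langle\mathbf w_{t-1},\mathbf x_{i_t}\rangle)\,\mathbf x_{i_t}.\tag{2}$$

Matsushima, Yun, Zhang and Vishwanathan [19] sought a parallel stochastic method with three properties. Its running time should fall linearly with the number of processors. Its guarantee should not depend on correlations in the data. It should also be *serializable*, so that one machine could replay its updates and obtain the same answer. They set (2) aside because of its read-write conflicts, and designed the DSO algorithm for a saddle-point form of (1). DSO replays a different serial method, whose proven error after $E$ full passes is $O(1/\sqrt E)$.

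We obtain all three properties for (2) itself, to any prescribed accuracy and up to an arbitrarily small power of $T$ in the work. The indices and step sizes are fixed in advance, and the order of the indices is arbitrary.

The relevant parameter is the *effective length* $\tau\le T$ of the run, roughly the sum over updates of step size times curvature. Picard iteration reproduces the run in depth about $\tau$. For methods that use only gradients of a general convex loss, known lower bounds put the limit at about $\sqrt\tau$ (Section 4). This paper passes that limit in three steps.

- We write the run as a monotone triangular system with one scalar unknown per update. We show that Newton's method solves a smoothed version of it from any guess with a small Bregman divergence.
- We add inertia to the unknowns. This makes the system smoother and its solution easier to predict, and gives a deterministic algorithm of depth $\tilde O(\tau^{1/3})$.
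- We apply the same reduction recursively to nested subsamples. This keeps the depth and makes the work almost linear.

## 2 Reformulating Stochastic Gradient Descent

Call a non-decreasing, 1-Lipschitz function on $\mathbb R$ a *gate*. We study the recursion

$$\mathbf w_t=c_t\big(\math\mathbf w_{t-1}-\theta_t\,g_t(\langle\mathbf e_t,\mathbf w_{t-1}\rangle)\,\mathbf e_t\big),\tag{3}$$

where the $g_t$ are gates, the $\mathbf e_t$ are unit vectors, and $c_t,\theta_t\in(0,1]$. Two cases matter here. In both, $\mathbf x=\mathbf x_{i_t}\neq0$, $\ell=\ell_{i_t}$ and $\mathbf e_t=\mathbf x/\|\mathbf x\|$.

- **Explicit steps.** Suppose $\ell'$ is $\beta$-Lipschitz and $\eta_t\le1/(\lambda+\beta\|\mathbf x\|^2)$. Then (2) has the form (3) with $c_t=1-\eta_t\lambda$, $\theta_t=\eta_t\beta\|\mathbf x\|^2/c_t$ and $g_t(u)=\ell'(\|\mathbf x\|u)/(\beta\|\mathbf x\|)$.
- **Implicit steps.** A proximal step on any convex loss, followed by weight decay, has the form (3) with $\theta_t=1$ and $g_t(u)=u-\operatorname{prox}_{\eta_t\ell(\|\mathbf x\|\,\cdot)}(u)$. For the hinge loss this is the passive-aggressive update [8].

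Put

$$\tau=\max\Big\{1,\sum_t\theta_t\Big\},\qquad R=\|\mathbf w_0\|+\sum_t\theta_t|g_t(0)|.$$

Each update is non-expansive, so $\|\mathbf w_t\|\le R$. We assume $R>0$.

Define a strictly lower triangular operator $L$ on $\mathbb R^T$ by

$$(Lv)_t=\langle\mathbf e_t,\mathbf z_{t-1}\rangle,\qquad\mathbf z_t=c_t(\mathbf z_{t-1}+\theta_tv_t\mathbf e_t),\qquad\mathbf z_0=0.\tag{4}$$

Let $b_t=c_1\cdots c_{t-1}\langle\mathbf e_t,\mathbf w_0\rangle$, and apply gates coordinatewise. The predictions $u_t=\langle\mathbf e_t,\mathbf w_{t-1}\rangle$ are the unique solution of

$$u+Lg(u)=b.\tag{5}$$

We call any such system a *chain* $(\theta,g,b)$. The algorithm creates chains with other weights, gates and right-hand sides, but with the same $c_t$ and $\mathbf e_t$.

The residual of a guess $y$ is $\operatorname{res}(y)=y+Lg(y)-b$, and $y$ is a *$\zeta$-solution* if $\|\operatorname{res}(y)\|_\infty\le\zeta$. On $\mathbb R^T$ we use $\langle v,v'\rangle=\sum_t\theta_tv_tv'_t$, its norm $\|v\|$, and $\|v\|_1=\sum_t\theta_t|v_t|$. We measure the quality of a guess by the *divergence*

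$$Q(y,u)=\sum_t\theta_tq_t(y_t,u_t),\qquad q_t(y,u)=(y-u)(g_t(y)-g_t(u)).$$

Since gates are monotone and 1-Lipschitz, $Q(y,u)\ge\|g(y)-g(u)\|^2$.

### 2.1 Smoothing and Lifting

A gate is *$\mu$-regular* if it is $C^2$, has $g'>0$, and satisfies the self-concordance condition [21]

$$|g''|\le2(g')^{3/2}/\sqrt\mu.\tag{6}$$

To smooth a gate, first subtract $g(0)$ and absorb it into $b$. Then replace $g$ outside $[-R,R]$ by its continuous extension with slope 1. Neither change affects the solution of (5). Let $\psi$ be the convex conjugate of an antiderivative of the resulting gate, and set

$$g_\mu(p)=\frac{\int v\exp((pv-\psi(v))/\mu)\,dv}{\int\exp((pv-\psi(v))/\mu)\,dv}.\tag{7}$$

This gate is $\mu$-regular (Lemma 3).

For $J\ge1$, the *lift* of a gate $g$ is the gate $G$ defined by

$$G(p+Jg(p))=Jg(p).$$

The lift of a $\mu$-regular gate is $J\mu$-regular (Lemma 2).

**Cost model.** We count work and depth in exact real arithmetic. One evaluation of a gate, a smoothed gate, an iterated lift of a smoothed gate, or a derivative of the latter two, has unit cost. These are one-dimensional computations on a single example. For piecewise quadratic losses, (7) is explicit in $\exp$ and $\operatorname{erf}$. An iterated lift requires the root of one equation $p+Ag_\mu(p)=y$.

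## 3 Parallelization

A Newton step for (5) is

$$y^+=y-(I+LW)^{-1}\operatorname{res}(y),\qquad W=\operatorname{diag}g'(y).\tag{8}$$

Triangular systems can be solved in depth $O(\log^2T)$, so our first goal is to use few steps.

Given a guess, the *Newton solver* makes a sequence of *attempts*. An attempt starts from the original guess on all unfrozen indices and takes a fixed, logarithmic number of Newton steps on them. It then freezes the longest initial segment on which the residual is at most $\zeta$ in absolute value. For $\mu$-regular gates, $O(1+Q(y,u)/\mu)$ attempts suffice (Lemma 5).

We reduce $\mu$ by a constant factor in each *phase*. The previous phase supplies a guess $y$ with divergence $O(\tau\mu)$, so using the solver directly would cost $O(\tau)$ attempts. Instead we start from $p^0=y$ and solve

$$p^k+J(v^k-v^{k-1})+Lv^k=b+\sigma_k\operatorname{res}(y),\qquad v^k=g(p^k),\qquad\sigma_k=\Big(1+\frac1{2J}\Big)^{-k}.\tag{9}$$

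In the variable $y^k=p^k+Jv^k$, each of these systems is a chain with lifted gates.

The inertia $J$ has three effects:

1. Convergence takes $\tilde O(J)$ systems.
2. Extrapolation predicts their solutions with total divergence $O(\tau\mu/J)$.
3. Their gates are $J\mu$-regular.

The number of attempts is therefore $\tilde O(J+\tau/J^2)$, and we take $J\approx\tau^{1/3}$.

> **Algorithm 1: Parallel replay of SGD**
>
> Set $J=\lceil\tau^{1/3}\rceil$, $\mu=9\tau^2R^2$ and $y=0$. Repeat the following phase.
>
> 1. Work with the chain $(\theta,g_\mu,b)$. Let $G$ be the lift of $g_\mu$, and set $y^{-1}=y^0=y+Jg_\mu(y)$.
> 2. For $k=1,\dots,n$, use the Newton solver to find a $\zeta$-solution $y^k$ of the chain
> $$\big(\theta/J,\ G,\ b+\sigma_k\operatorname{res}(y)+G(y^{k-1})\big)$$
> from the guess $\bar y^k=y^{k-1}+G(y^{k-1})-G(y^{k-2})$.
> 3. Set $y\leftarrow b-LG(y^n)/J$.
> 4. If $3\tau^2\sqrt\mu\le\epsilon R$, return $\hat v_t=g_t(y_t)$, using the original gates. Otherwise set $\mu\leftarrow(1-\gamma_1)\mu$.

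Here $\gamma_1$ is an absolute constant, $n=O(J\log2T)$, and $\zeta=\sqrt\mu/\operatorname{poly}(T)$. Appendix A describes the version with almost linear work.

### 3.1 Convergence Analysis

Let $S\le Td$ be the total number of non-zero entries of $\mathbf e_1,\dots,\mathbf e_T$. The notation $\tilde O$ hides powers of $\log(2Td/\epsilon)$.

**Theorem 1.** *Let $\mathbf w_0,\dots,\mathbf w_T$ satisfy (3), and let $0<\epsilon<1$. Consider the task of computing $\hat v_1,\dots,\hat v_T$ such that the vectors $\hat{\mathbf w}_0=\mathbf w_0$, $\hat{\mathbf w}_t=c_t(\hat{\mathbf w}_{t-1}-\theta_t\hat v_t\mathbf e_t)$ satisfy*

$$\max_t\|\hat{\mathbf w}_t-\mathbf w_t\|\le\epsilon R.$$

*(a) Algorithm 1 does this deterministically with $O(\tau^{1/3}\log^3(2T/\epsilon))$ Newton steps. It has depth $\tilde O(\tau^{1/3})$ and polynomial work.*

*(b) For every fixed integer $r\ge1$, the algorithm of Appendix A always does this correctly. With probability at least $0.9$ it has*

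$$\text{depth }\ \tilde O(\tau^{1/3})\qquad\text{and work }\ \tilde O\Big(\tau^{1/(3r)}\big(S+\tau\min\{d,\tau^{1/3}\}\big)\Big).$$

*The constants and powers of logarithms in (b) depend only on $r$.*

The proof is in Appendix B.

Prefix sums turn $\hat v$ into all the iterates with work $O(Td)$, or into any one of them with work $O(S+d)$. On $p$ processors the time is therefore

$$\tilde O\Big(\frac{T^{1+\delta}d}{p}+\tau^{1/3}\Big)$$

for any fixed $\delta>0$. The speed-up over dense serial SGD stays almost linear until $p\approx Td/\tau^{1/3}$.

The table gives the depth for common schedules, without logarithms. In it, $\kappa=1+\beta\max_i\|\mathbf x_i\|^2/\lambda$.

| Schedule | $\tau$ | Picard iteration | Theorem 1 |
|---|---|---|---|
| Constant or implicit steps | $O(T)$ | $T$ | $T^{1/3}$ |
| $\eta_t\propto1/\sqrt t$ | $O(\sqrt T)$ | $T^{1/2}$ | $T^{1/6}$ |
| $\eta_t=1/(\lambda(t+\kappa))$ | $O(\kappa\log T)$ | $\kappa$ | $\kappa^{1/3}$ |

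Whenever $\tau\le T^{3/4}$, as in the second row, the work is $\tilde O(T^\delta S)$ however sparse the data are.

## 4 Related Work

Most parallel stochastic methods change the updates, for example by allowing stale reads [23], averaging separate runs [27], or passing to a saddle-point problem [19]. Cyclades [22] preserves the serial output, but its speed-up requires a conflict graph of small degree. SymSGD [18] is exact when the update is affine in $\mathbf w$ and is a first-order approximation otherwise. Jambulapati, Sidford and Tian [13] evaluate linear recurrences with rank-one updates in polylogarithmic depth.

Nonlinear recurrences have been parallelized by Picard iteration [25], multigrid in time [1], and Newton's method [17]. Gonzalez et al. [12] analyze Newton's method through Lyapunov exponents and Lipschitz Jacobians. The prefactor in their global rate can be exponential in $T$. Closest in spirit is the work of Feder, Megiddo and Plotkin [10], who use an interior-point method to obtain square-root depth for stable matching through non-expansive Boolean networks. We know of no published cube-root bound for (3).

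A smooth convex function known only through gradient queries needs about $\epsilon^{-1/2}$ rounds to be minimized to accuracy $\epsilon$ in high dimension [9]. Gradient descent reaches accuracy $O(1/\tau)$, which explains the $\sqrt\tau$ limit mentioned earlier. Our algorithm escapes it by using the inner products between examples.

Bounds of order $\epsilon^{-2/3}$ are known for ball acceleration [7] and matrix games [15]. These correspond to $T^{1/3}$ when $T=\epsilon^{-2}$. Those methods return some good point for one fixed objective. Theorem 1 recovers a prescribed trajectory for an arbitrary sequence of losses.

The ingredients of the proof have the following sources. Iteration (9) is a proximal point method [24] with a moving right-hand side, and Newton's method has been used inside such iterations before [20]. Testing the differenced equation against the velocity is classical for monotone flows [5]. The smoothing is that of the entropic barrier [6], and the Newton analysis uses Bach's variant of self-concordance [2]. The sampling step adapts SVRG [14] and its nested form [26]. Lazy updating of slopes goes back to Karmarkar [16].

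## 5 Discussion and Conclusion

For linear predictors, the read-write conflicts of SGD do not prevent a large parallel speed-up. The serial run can be recovered in cube-root depth with almost linear work, whatever the correlations in the data.

The theorem does not cover explicit subgradient steps on non-smooth losses, since those updates are discontinuous, or step sizes that depend on the iterates. We have not analyzed rounding errors or run experiments, and the hidden logarithmic factors are large. We also do not prove that the exponent $1/3$ is optimal. It would be interesting to know whether a random order of the examples permits a smaller one.

## References

[1] G. H. M. Araújo, O. A. Krzysik, H. De Sterck. Parallel-in-iteration optimization using multigrid reduction-in-time. arXiv:2603.20879, 2026.

[2] F. Bach. Self-concordant analysis for logistic regression. *Electron. J. Stat.*, 2010.

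[3] C. Borell. Convex measures on locally convex spaces. *Ark. Mat.*, 1974.

[4] H. J. Brascamp, E. H. Lieb. On extensions of the Brunn–Minkowski and Prékopa–Leindler theorems. *J. Funct. Anal.*, 1976.

[5] H. Brézis. *Opérateurs maximaux monotones*. North-Holland, 1973.

[6] S. Bubeck, R. Eldan. The entropic barrier: a simple and optimal universal self-concordant barrier. *COLT*, 2015.

[7] Y. Carmon et al. Acceleration with a ball optimization oracle. *NeurIPS*, 2020.

[8] K. Crammer et al. Online passive-aggressive algorithms. *JMLR*, 2006.

[9] J. Diakonikolas, C. Guzmán. Lower bounds for parallel and randomized convex optimization. *JMLR*, 2020.

[10] T. Feder, N. Megiddo, S. Plotkin. A sublinear parallel algorithm for stable matching. *Theor. Comput. Sci.*, 2000.

[11] M. Fradelizi, M. Madiman, L. Wang. Optimal concentration of information content for log-concave densities. *High Dimensional Probability VII*, 2016.

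[12] X. Gonzalez et al. Predictability enables parallelization of nonlinear state space models. arXiv:2508.16817, 2025.

[13] A. Jambulapati, A. Sidford, K. Tian. Closing the computational-query depth gap in parallel stochastic convex optimization. arXiv:2406.07373, 2024.

[14] R. Johnson, T. Zhang. Accelerating stochastic gradient descent using predictive variance reduction. *NIPS*, 2013.

[15] I. Karmarkar, L. O'Carroll, A. Sidford. Solving matrix games with near-optimal matvec complexity. arXiv:2601.02347, 2026.

[16] N. Karmarkar. A new polynomial-time algorithm for linear programming. *Combinatorica*, 1984.

[17] Y. H. Lim et al. Parallelizing non-linear sequential models over the sequence length. *ICLR*, 2024.

[18] S. Maleki, M. Musuvathi, T. Mytkowicz. Parallel stochastic gradient descent with sound combiners. arXiv:1705.08030, 2017.

[19] S. Matsushima, H. Yun, X. Zhang, S. V. N. Vishwanathan. Distributed stochastic optimization of the regularized risk. arXiv:1406.4363, 2014.

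[20] R. Monteiro, B. Svaiter. Iteration-complexity of a Newton proximal extragradient method for monotone variational inequalities and inclusion problems. *SIAM J. Optim.*, 2012.

[21] Y. Nesterov, A. Nemirovskii. *Interior-Point Polynomial Algorithms in Convex Programming*. SIAM, 1994.

[22] X. Pan et al. Cyclades: conflict-free asynchronous machine learning. *NIPS*, 2016.

[23] B. Recht, C. Ré, S. Wright, F. Niu. Hogwild: a lock-free approach to parallelizing stochastic gradient descent. *NIPS*, 2011.

[24] R. T. Rockafellar. Monotone operators and the proximal point algorithm. *SIAM J. Control Optim.*, 1976.

[25] A. Shih et al. Parallel sampling of diffusion models. *NeurIPS*, 2023.

[26] D. Zhou, P. Xu, Q. Gu. Stochastic nested variance reduction for nonconvex optimization. *NeurIPS*, 2018.

[27] M. Zinkevich, A. Smola, M. Weimer, L. Li. Parallelized stochastic gradient descent. *NIPS*, 2010.

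## A Implementation Details

The algorithm for Theorem 1(b) has the same phases as Algorithm 1, but solves each phase recursively. Put

$$J=\max\{48,\lceil\tau^{1/(3r)}\rceil\},\qquad N=J^r=\Theta(\tau^{1/3}).$$

**Samples.** At the start of a phase, set $\theta^0=\theta$. For $l=0,\dots,r-1$, and independently over $t$, set $\theta^{l+1}_t=1/48$ with probability $48\theta^l_t/J$, and set it to zero otherwise. Indices of weight zero are dropped from that level. These samples are reused throughout the phase. Let $g^0=g_\mu$, and let $g^{l+1}$ be the lift of $g^l$.

**Recursion.** A *primary* chain of level $l$ has weights $\theta^l$ and gates $g^l$. A *lifted* chain of level $l$ has weights $\theta^l/J$ and gates $g^{l+1}$. The root is $(\theta,g_\mu,b)$, and the leaves are the primary chains of level $r$.

A primary chain of level $l<r$ is handled by steps 1 and 2 of Algorithm 1, with each lifted chain solved recursively. Its final guess is $p^n=y^n-G(y^n)$.

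A lifted chain, with gates $G$ and current guess $y$, is handled by repeating a *sampling step*. Let $\tilde L$ be the operator (4) with weights $\theta^{l+1}$. From the guess $y$, recursively find an approximate solution $\check y$ of the primary chain

$$\tilde y+\tilde LG(\tilde y)=\tilde b,\qquad\tilde b=y+\tilde LG(y)-\tfrac{23}{24}\operatorname{res}(y).\tag{10}$$

Then replace $y$ by $\tilde b-\tilde LG(\check y)$ at all indices of level $l$.

Every non-leaf chain finishes by forming $\hat u=b-Lg(y)$ from its final guess. It then *repairs* $\hat u$: in increasing order of $t$, any entry whose residual exceeds the chain's tolerance is replaced by $b_t-(Lg(\hat u))_t$. We test in parallel whether a repair is needed, and repair serially if so. Tolerances and iteration counts depend only on the layer of the recursion.

**Blocks.** Let $\mathcal S=\{t:\theta^r_t>0\}$. Cut $1,\dots,T$ into consecutive blocks containing $N$ indices of $\mathcal S$ each, with at most $N$ in the last. A leaf is solved by the Newton solver, one block after another.

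**Slopes.** We store one slope $W_t$ for each $t\in\mathcal S$, shared by all leaves. Before a Newton step involving index $t$, we *refresh* $W_t$ to the current derivative only if it differs from that derivative by a relative error above $1/20$.

Let $s=\min\{d,N\}$. Split the sampled indices of each block into groups of $s$, and store $(I+LW)^{-1}$ for each group. If $d<N$, also store the $d\times d$ matrix by which each group acts on the state $\mathbf z$ in the linearized recursion. Keep the products of these matrices in a balanced binary tree.

A linear solve on a block then uses $O(N/s)$ matrix-vector products of size $s$, going up and down the tree. Its work is $O(Ns)$. To solve on a suffix, put zeros in the right-hand side on the prefix.

Refreshing $j$ slopes changes the stored matrices at each height by terms of total rank $O(j)$. Within a group these are found by the Woodbury formula, whose inner matrix is unit triangular. In the tree they are found from $A'B'-AB=(A'-A)B'+A(B'-B)$. The work is $\tilde O(js^2)$. Solves and refreshes both have polylogarithmic depth. We initialize at $W=0$.

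## B Proofs

We first record what is needed about $L$.

**Lemma 1.** *Consider a chain with solution $u$.*

*(a) $\langle v,Lv\rangle\ge-\frac12\sum_t\theta_t^2v_t^2\ge-\frac12\|v\|^2$, and $\|Lv\|_\infty\le\|v\|_1$.*

*(b) Let $W$ be diagonal with entries in $[0,1]$, and suppose $\Delta=-L(W\Delta+\xi+\sqrt W\xi')$. Then $\|\Delta\|_\infty$ and $\|\sqrt W\Delta\|$ are at most $\|\xi\|_1+\|\xi'\|$.*

*(c) A $\zeta$-solution $y$ has $\|g(y)-g(u)\|_1\le2T\zeta$ and $\|y-u\|_\infty\le3T\zeta$.*

*(d) For any $y$, the vector $\hat u=b-Lg(y)$ has $\|\hat u-u\|_\infty\le\sqrt{TQ(y,u)}$. Also $\|\operatorname{res}(y)\|_\infty\le2T\|y-u\|_\infty$.*

*Proof.* From (4),

$$\|\mathbf z_t\|^2\le\|\mathbf z_{t-1}\|^2+2\theta_tv_t(Lv)_t+\theta_t^2v_t^2.\tag{11}$$

Summing gives the first part of (a). The triangle inequality gives the second.

For (b), apply (11) to $v=W\Delta+\xi+\sqrt W\xi'$. At an index with $\xi_t=0$ we have $v_t^2\le(\sqrt{W_t}\Delta_t+\xi'_t)^2$, so

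$$\|\mathbf z_t\|^2\le\|\mathbf z_{t-1}\|^2-\theta_tW_t\Delta_t^2+\theta_t(\xi_t')^2.$$

Since $|\Delta_t|\le\|\mathbf z_{t-1}\|$, this proves (b) when $\xi=0$. It also proves (b) when $\xi'=0$ and $\xi$ has one non-zero entry $\xi_j$, because then $\|\mathbf z_j\|\le\theta_j|\xi_j|$. The general case follows by linearity.

For (c), let $v=g(y)-g(u)$, so that $y-u=\operatorname{res}(y)-Lv$. By (a),

$$\|v\|^2\le Q(y,u)\le\langle\operatorname{res}(y),v\rangle+\tfrac12\|v\|^2.$$

Thus $\|v\|\le2\sqrt T\zeta$. Now (c) and (d) follow from $\|Lv\|_\infty\le\|v\|_1\le\sqrt T\|v\|$. ∎

For a $\mu$-regular gate write $\rho=\sqrt\mu/2$. Then $|g''|\le g'/\rho$, so $g'$ changes by a factor of less than 3 over a distance $\rho$.

**Lemma 2.** *Let $g$ be a $\mu$-regular gate, and let $y,u,u'\in\mathbb R$.*

*(a) The lift of $g$ is $J\mu$-regular.*

*(b) If $|u-u'|\le\rho$, then $q(y,u')\le8q(y,u)+4(u-u')^2$.*

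*(c) $\sqrt{\mu g'(u)}\,|y-u|\le q(y,u)+\mu$.*

*(d) $|\log g'(y)-\log g'(u)|\le2\sqrt{q(y,u)/\mu}$.*

*Proof.* (a) We have $G'=Jg'/(1+Jg')$ and $G''=Jg''/(1+Jg')^3$. Substitute (6).

(b) If $|y-u|\le|u-u'|$, use $q(y,u')\le(y-u')^2$. Otherwise $|y-u'|\le2|y-u|$. In that case the interval between $u$ and $u'$ is a translate, by at most $\rho$, of a subinterval of the one between $u$ and $y$. Hence $|g(u')-g(u)|\le3|g(y)-g(u)|$.

(c) The function $(g')^{-1/2}$ is $\mu^{-1/2}$-Lipschitz. Put $x=\sqrt{g'(u)/\mu}\,|y-u|$. Integration gives $q\ge\mu x^2/(1+x)\ge\mu(x-1)$.

(d) Integrate $|(\log g')'|\le2\sqrt{g'/\mu}$ and apply Cauchy–Schwarz. ∎

**Lemma 3.** *The gates $g_\mu$ are $\mu$-regular. The solution $u_\mu$ of $(\theta,g_\mu,b)$ satisfies*

$$\|u_\mu-u\|_\infty\le2\tau\min\{\sqrt\mu,R\}.$$

*There is an absolute constant $\gamma_1\in(0,\frac12]$ such that, for $\mu'=(1-\gamma_1)\mu$, the divergence of the gates $g_{\mu'}$ satisfies $Q(u_\mu,u_{\mu'})\le2\tau\mu'$.*

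*Proof.* We use four known facts about a real random variable $V$ with density proportional to $\exp(-H)$, where $H$ is convex. Let $\varsigma^2=\operatorname{Var}V$.

- $|\mathbb E(V-\mathbb EV)^3|\le2\varsigma^3$ [6].
- $\mathbb E(V-\mathbb EV)^4\le C\varsigma^4$ for an absolute constant $C$ [3].
- $\operatorname{Var}H(V)\le1$ [11].
- If $H$ is $(1/\mu)$-strongly convex, then $\varsigma^2\le\mu$ [4].

Take $H(v)=(\psi(v)-pv)/\mu$. The function $\psi$ is 1-strongly convex. We have $g_\mu'=\varsigma^2/\mu$ and $g_\mu''=\mathbb E(V-\mathbb EV)^3/\mu^2$, which proves regularity. Moreover,

$$|\mu\,\partial_\mu g_\mu|=|\operatorname{Cov}(V,H)|\le\varsigma,\qquad|\mu\,\partial_\mu\varsigma^2|=|\operatorname{Cov}((V-\mathbb EV)^2,H)|\le\sqrt C\varsigma^2.\tag{12}$$

As $\mu\to0$, the density concentrates at $g(p)$. Integrating the first inequality gives $|g_\mu-g|\le2\sqrt\mu$.

The modified gate has $|g(p)-p|\le R$, so $|\psi'(v)-v|\le R$ almost everywhere. Integration by parts gives $\mathbb E\psi'(V)=p$. Hence $|g_\mu(p)-p|\le R$ and $|g_\mu-g|\le2R$. The bound on $u_\mu-u$ follows from Lemma 1(b), with $W$ the secant slopes of $g$ and $\xi=g_\mu(u_\mu)-g(u_\mu)$.

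By (12), a small enough $\gamma_1$ ensures $|g_\mu-g_{\mu'}|\le\frac18\sqrt{\mu'g'_{\mu'}}$ everywhere. Put

$$\Delta=u_{\mu'}-u_\mu,\qquad v=g_{\mu'}(u_{\mu'})-g_{\mu'}(u_\mu),\qquad\xi=g_{\mu'}(u_\mu)-g_\mu(u_\mu).$$

Then $\Delta=-L(v+\xi)$ and $Q=\langle\Delta,v\rangle$. Lemma 1(a) gives

$$Q+\langle\Delta,\xi\rangle\le\tfrac12\|v+\xi\|^2\le\tfrac34Q+\tfrac32\|\xi\|^2.$$

Lemma 2(c) gives $|\langle\Delta,\xi\rangle|\le\frac18(Q+\tau\mu')$. Also $\|\xi\|^2\le\tau\mu'/64$. Together these yield $Q\le2\tau\mu'$. ∎

The next lemma does not require the guess to be close to the solution in every coordinate. It also allows inexact slopes.

**Lemma 4.** *Let the gates be $\mu$-regular, and let $Q=Q(y,u)\le\mu/1600$. In (8), allow any $W_t\in[0,1]$ with $|W_t-g_t'(y_t)|\le g_t'(y_t)/20$. Then*

$$\|y^+-u\|_\infty\le\sqrt Q/5,\qquad Q(y^+,u)\le Q/2.$$

*Proof.* The error $\Delta=y^+-u$ satisfies $\Delta=-L(W\Delta+f)$, where in each coordinate

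$$f=\big[g(y)+g'(y)(u-y)-g(u)\big]+(W-g'(y))(u-y).$$

For $p$ between $y$ and $u$, we have $|g'(p)-g'(y)|\le|g(u)-g(y)|/\rho$. So the bracket is at most $q/\rho$ in absolute value, where $q=q(y,u)$.

If $|u-y|>\rho$, then $|g(u)-g(y)|\le q/\rho$. It follows that $g'(y)|u-y|\le2q/\rho$ and $g'(u)\le g'(y)+q/\rho^2$. Here we put $\xi=f$ and $\xi'=0$.

If $|u-y|\le\rho$, then $g'(y)(u-y)^2\le3q$ and $g'(u)\le3g'(y)$. Here we let $\xi$ be the bracket and write the other term as $\sqrt W\xi'$.

In both cases $|\xi|\le2q/\rho$, $(\xi')^2\le q/100$ and $g'(u)\le4W+q/\rho^2$. Since $Q\le\rho^2/400$, Lemma 1(b) bounds $\|\Delta\|_\infty$ and $\|\sqrt W\Delta\|$ by

$$2Q/\rho+\sqrt Q/10\le\sqrt Q/5\le\rho.$$

Therefore

$$Q(y^+,u)\le3\sum_t\theta_tg_t'(u_t)\Delta_t^2\le3\Big(4+\frac Q{\rho^2}\Big)\frac Q{25}\le\frac Q2.\qquad∎$$

Fix $\gamma_0=10^{-8}$. For an interval $I$ of indices, let $Q_I$ be the part of the divergence on $I$.

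**Lemma 5.** *Let the gates be $\mu$-regular, and let $36T^3\zeta^2\le\gamma_0\mu$. With $O(\log(T\sqrt\mu/\zeta))$ Newton steps per attempt, the solver finishes a block $I$ within $1+2Q_I(y,u)/(\gamma_0\mu)$ attempts. The block may be the whole chain.*

*Proof.* Let $u'$ consist of the frozen values, followed by their exact continuation. It is a $\zeta$-solution, so $\|u'-u\|_\infty\le3T\zeta$.

Let $I'$ be an initial segment of the unfrozen indices with $Q_{I'}(y,u)\le\gamma_0\mu$. Lemma 2(b) gives $Q_{I'}(y,u')\le9\gamma_0\mu$. By triangularity, the Newton steps on $I'$ are those of a chain whose solution is $u'$. Lemmas 4 and 1(d) show that the attempt freezes all of $I'$. It always freezes at least one index, because one step solves the first unfrozen equation exactly.

Thus, if an attempt does not finish the block, the segment it froze together with the next index has divergence above $\gamma_0\mu$. Each index lies in at most two such sets. ∎

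We now come to the main estimate. It holds for arbitrary gates.

**Lemma 6.** *Apply steps 1 and 2 of Algorithm 1 to a chain with solution $u$ and guess $y$, using any $\zeta$-solutions $y^k$. Let $D=Q(y,u)$ and $p^k=y^k-G(y^k)$, and let $Q'$ be the divergence of the lifted chains. For every $n\ge1$,*

$$Q(p^n,u)\le16\sigma_nD+144JnT\zeta^2,\qquad\sum_{k=1}^nQ'(\bar y^k,y^k)\le\frac{48D}J+\frac{432nT\zeta^2}{\sigma_n}.$$

*Proof.* Translate coordinates so that $u=g(u)=b=0$. Let $h=1/(2J)$, so that $\sigma_{k-1}-\sigma_k=h\sigma_k$. Put

$$v^k=g(p^k),\qquad a^k=v^k-v^{k-1},\qquad\pi^k=p^k-\tfrac12v^k,\qquad M=L+\tfrac12I,$$

with $a^0=0$. By Lemma 1(a), $\langle v,Mv\rangle\ge0$ for all $v$.

Let $\xi^k$ be the residual of $y^k$, with $\xi^0=0$, and let $f^k=\xi^k-Ja^k$. Equation (9) becomes

$$(\pi^k-\sigma_k\pi^0)+M(v^k-\sigma_kv^0)=f^k,\qquad k\ge0.\tag{13}$$

Define

$$E_k=\langle\pi^k-\pi^{k-1},a^k\rangle,\qquad B_k=\langle\pi^k,v^k\rangle,\qquad A_k=\langle\pi^k,v^0\rangle+\langle\pi^0,v^k\rangle.$$

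Then $2E_k\ge Q(p^k,p^{k-1})\ge\|a^k\|^2$ and $2B_k\ge Q(p^k,u)\ge\|v^k\|^2$. Also $A_0=2B_0\le2D$.

Pair (13) at $k=n$ with $v^n-\sigma_nv^0$. Pair the difference of (13) at $k$ and $k-1$ with $a^k+h\sigma_kv^0$. After dropping non-negative terms, we get

$$B_n-\sigma_nA_n\le\langle f^n,v^n-\sigma_nv^0\rangle,$$

$$E_k+h\sigma_k(A_k-A_{k-1})\le\langle f^k-f^{k-1},a^k+h\sigma_kv^0\rangle.$$

Multiply the first inequality by $h/\sigma_n$ and the second by $1/\sigma_k$. Add the first to the sum of the second over $k\le n$. The terms in $A_n$ and $v^0$ cancel, leaving

$$\sum_k\frac{E_k}{\sigma_k}+\frac{hB_n}{\sigma_n}\le2hD+\sum_k\frac{\langle f^k-f^{k-1},a^k\rangle}{\sigma_k}+\frac{h\langle f^n,v^n\rangle}{\sigma_n}.\tag{14}$$

By summation by parts, the part $-Ja^k$ of $f^k$ contributes the following to the right side:

$$-\frac J2\sum_k\frac{\|a^k-a^{k-1}\|^2}{\sigma_k}+\frac14\sum_{k<n}\frac{\|a^k\|^2}{\sigma_k}-\frac{\frac J2\|a^n\|^2+Jh\langle a^n,v^n\rangle}{\sigma_n}.$$

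The middle term is at most $\frac12\sum_kE_k/\sigma_k$. The last term, with its sign, is at most $h\|v^n\|^2/(4\sigma_n)\le hB_n/(2\sigma_n)$. For the part $\xi^k$, use

$$\langle\xi^k-\xi^{k-1},a^k\rangle\le\tfrac14E_k+8T\zeta^2,\qquad\langle\xi^n,v^n\rangle\le\tfrac14B_n+2T\zeta^2.$$

Substituting in (14) and multiplying by 8 gives

$$\sum_k\Big(Q(p^k,p^{k-1})+4J\|a^k-a^{k-1}\|^2\Big)+\frac h{\sigma_n}Q(p^n,u)\le16hD+\frac{72nT\zeta^2}{\sigma_n}.\tag{15}$$

This proves the first claim.

For the second claim, work in one coordinate. Put $\Delta_k=p^k-p^{k-1}$ and $q_k=\Delta_ka^k$, with $q_0=0$. Let $\alpha=v^k-G(\bar y^k)/J$. The coordinate contributes $\theta_tZ$ to $Q'(\bar y^k,y^k)$, where

$$Z=\alpha(y^k-\bar y^k)=\alpha\big(\Delta_k+J(a^k-a^{k-1})\big).$$

Since $G$ is a gate, $Z\ge J\alpha^2$. Young's inequality then gives

$$Z\le2\alpha\Delta_k+J(a^k-a^{k-1})^2.$$

We claim that $\alpha\Delta_k\le2q_k+q_{k-1}$. By symmetry, assume $\Delta_k>0$. Since $\bar y^k=y^{k-1}+Ja^{k-1}$, the number $G(\bar y^k)/J$ lies between $v^{k-1}$ and $v^{k-1}+a^{k-1}$. Hence $\alpha\le a^k+\max\{0,-a^{k-1}\}$, which settles the case $a^{k-1}\ge0$.

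If $a^{k-1}<0$, then $p^{k-2}>p^{k-1}$. When $p^{k-2}\le p^k$, monotonicity gives $|a^{k-1}|\le a^k$. Otherwise $\Delta_k\le|\Delta_{k-1}|$. Either way $|a^{k-1}|\Delta_k\le q_k+q_{k-1}$, which proves the claim.

So $Z\le4q_k+2q_{k-1}+J(a^k-a^{k-1})^2$. Sum over coordinates and over $k$, and apply (15). ∎

**Proof of Theorem 1(a).** We show by induction that every phase starts with $Q(y,u_\mu)\le17\tau\mu$ and ends with $\|y-u_\mu\|_\infty\le\sqrt\mu/4$.

In the first phase, Lemma 3 gives $\|u_\mu\|_\infty\le3\tau R=\sqrt\mu$, so $Q(0,u_\mu)\le\tau\mu$. In later phases, the starting bound follows from the previous ending bound by Lemmas 3 and 2(b).

Choose $n=O(J\log2T)$, and then $\zeta=\sqrt\mu/\operatorname{poly}(T)$, so that Lemma 6 gives $Q(p^n,u_\mu)\le\mu/(16T)$. Lemma 1(d) gives the ending bound.

At termination, $\|y-u\|_\infty\le3\tau\sqrt\mu$ by Lemma 3. With the original gates,

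$$\|\hat{\mathbf w}_t-\mathbf w_t\|\le\|g(y)-g(u)\|_1\le3\tau^2\sqrt\mu\le\epsilon R.$$

It remains to count steps. Let $u^k$ be the exact solution of the $k$-th lifted chain. For small enough $\zeta=\sqrt\mu/\operatorname{poly}(T)$, Lemmas 6, 1(c) and 2(b) give

$$\sum_kQ'(\bar y^k,u^k)=O(\tau\mu/J).$$

The lifted gates are $J\mu$-regular. By Lemma 5, a phase makes $O(n+\tau/J^2)$ attempts of $O(\log2T)$ steps each. There are $O(\log(2T/\epsilon))$ phases. ∎

Part (b) reuses the same samples many times. This is legitimate because of the triangular structure. Condition on earlier phases. Let $\mathcal F_{t,l}$ be generated by all weights at indices before $t$, together with $\theta_t^0,\dots,\theta_t^l$.

In a chain of level $l$, entry $t$ of the right-hand side, of every guess, and of the exact and returned solutions is $\mathcal F_{t,l}$-measurable. This follows by induction over the computation. Every operation at index $t$, including freezing, refreshing and repairing, reads only indices up to $t$. Results from level $l+1$ enter only through $\tilde L$, which is strictly lower triangular.

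**Lemma 7.** *Consider a sampling step for a lifted chain with solution $u$, and let $D=\mathbb EQ(y,u)$. Let $\tilde y$ be the exact solution of (10), extended by the same equation to all indices of level $l$. Then*

$$\mathbb EQ(\tilde y,u)\le D/16.$$

*The guess passed to the child has expected divergence at most $3D$. If the child's tolerance satisfies $4T\zeta\le\sqrt\mu$, the next guess has expected divergence at most $D/2+16T^3\zeta^2$.*

*Proof.* Write $\theta$ for the weights of the lifted chain, so that $\theta_t\le1/48$. Put $\chi_t=\theta_t^{l+1}/\theta_t$ and $\omega=23/24$. Given $\mathcal F_{t,l}$, the numbers $y_t,u_t,\tilde y_t$ are fixed, while $\chi_t$ has mean 1 and $\theta_t\chi_t^2$ has mean $1/48$.

Equation (10) says that $\Delta=-Lv$, where

$$\Delta=\tilde y-y+\omega(y-u),\qquad v=\chi\,(G(\tilde y)-G(y))+\omega(G(y)-G(u)).$$

Lemma 1(a) gives

$$\mathbb E\langle\Delta,v\rangle\le\tfrac12\mathbb E\sum_t\theta_t^2v_t^2\le\tfrac1{48}\mathbb EQ(\tilde y,y)+\tfrac\omega{48}D.$$

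On the left we may replace $\chi$ by 1. Expanding gives

$$\mathbb E\langle\Delta,v\rangle=(1-\omega)\mathbb EQ(\tilde y,y)+\omega\mathbb EQ(\tilde y,u)-\omega(1-\omega)D.$$

Therefore

$$\tfrac1{48}\mathbb EQ(\tilde y,y)+\omega\mathbb EQ(\tilde y,u)\le\omega D/16.$$

The child's divergence is $Q(\tilde y,y)$ with its weights multiplied by $\chi$, so it has the same expectation. This proves the first two claims. By Lemma 1(c), the next guess is within $2T\zeta$ of $\tilde y$ in every coordinate. Lemma 2(b) gives the last claim. ∎

**Proof of Theorem 1(b).** Give the root the tolerance $\sqrt\mu/(12T)$. The repairs and Lemma 1(c) ensure that each phase ends as in part (a), so the output is always correct. We now bound the cost of one phase.

*Divergences.* For a chain $C$ in the recursion, let $D(C)$ be the expected divergence between its initial guess and its solution. Choose parameters from the root downwards. In each layer, first fix the iteration count and then the tolerance of the children.

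By Lemmas 6 and 7, $O(J\log2T)$ inertial steps or $O(\log2T)$ sampling steps reduce the expected divergence by any prescribed polynomial factor, apart from additive errors. Inverse-polynomial tolerances make those errors any prescribed inverse-polynomial multiple of $\mu$. We call such errors negligible. There are only $2r+1$ layers, so every tolerance is $\sqrt\mu/\operatorname{poly}(T)$.

By Lemma 1(d) and Markov's inequality, these choices can make the probability of any repair in the whole run at most $0.01$. This costs only further logarithmic factors to account for the number of phases.

Induction with Lemmas 6, 7, 1(c) and 2(b) gives the following bounds.

| Chains | Number | Sum of $D(C)$ |
|---|---|---|
| Primary, level $l$ | $\tilde O(J^l)$ | $O(\tau\mu/J^l)$ |
| Lifted, level $l$ | $\tilde O(J^{l+1})$ | $O(\tau\mu/J^{l+1})$ |

Leaf gates are $N\mu$-regular. Let $X$ be the sum of $Q(y,u)/(N\mu)$ over all leaves. Then $\mathbb EX=O(\tau/N^2)=O(N)$. Since $\mathbb E|\mathcal S|\le48\tau/N$, the number $B$ of blocks has $\mathbb EB=O(N)$.

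*Depth.* Without repairs, the computation is a fixed sequence of $\tilde O(N)$ passes. Each pass is a coordinatewise operation, a multiplication by an operator (4), or a leaf solve. Call the part of pass $i$ on block $j$ a *cell*. It depends only on cells $(i',j')$ with $i'\le i$ and $j'\le j$. We therefore process all cells with the same $i+j$ simultaneously.

Multiplication by $L$ is a prefix sum in each feature, after scaling by the products $c_1\cdots c_t$. Each pass keeps its own running sums. So a cell outside a leaf has depth $\tilde O(1)$. By Lemma 5, a leaf cell on block $I$ has depth $\tilde O(1+Q_I/(N\mu))$. The total depth is $\tilde O(N+B+X)$.

*Movement of slopes.* An input $y$ to $g^l_t$ has the form $p+(J+\dots+J^l)g^0_t(p)$ for a unique $p$. Define $\nu_t(y)=\log(g^0_t)'(p)$. The logarithm of the slope of $g^r_t$ is a 1-Lipschitz function of $\nu_t$. For vectors at any levels, put

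$$\operatorname{dist}(y,y')=\sum_{t\in\mathcal S}|\nu_t(y_t)-\nu_t(y'_t)|.$$

Suppose $y,y'$ belong to a chain of level $l$ and have $\mathcal F_{t,l}$-measurable entries. Let $q^0_t$ be the divergence of $g^0_t$ between their underlying points $p$. We have

$$\Pr(t\in\mathcal S\mid\mathcal F_{t,l})=\frac{48J^l\theta^l_t}N,\qquad\sum_tJ^l\theta_t^lq_t^0\le Q(y,y'),\qquad\mathbb E\sum_tJ^l\theta^l_t\le\tau.$$

Lemma 2(d) and Cauchy–Schwarz now give

$$\mathbb E\operatorname{dist}(y,y')\le\frac{96}N\sqrt{\tau\,\mathbb EQ(y,y')/\mu}.\tag{16}$$

Apply (16) to each edge of the recursion tree. For a primary parent use the first bound of Lemma 6, and for a lifted parent use the first bound of Lemma 7. Up to negligible terms, the expected distance between the solutions of $C$ and of any child is $O(N^{-1}\sqrt{\tau D(C)/\mu})$.

Each chain has $\tilde O(J)$ children. By the table and Cauchy–Schwarz, $\sum_C\sqrt{D(C)}=\tilde O(\sqrt{\tau\mu})$. So the edges have total expected length $\tilde O(J\tau/N)=\tilde O(JN^2)$. Let $Y$ be the sum of the distances between the solutions of consecutive leaves. The paths between consecutive leaves use each edge at most twice, so $\mathbb EY=\tilde O(JN^2)$.

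*Refreshes.* Call a leaf cell good if $Q_I\le\gamma_0N\mu$. The other cells make $O(X)$ attempts in total, and hence $\tilde O(NX)$ refreshes.

In a good cell, the proof of Lemma 5 shows that every Newton iterate has divergence at most $9\gamma_0N\mu$ from $u'$. Each weight is $1/48$. By Lemma 2(d), every log-slope of such an iterate is within $1/100$ of its value at the leaf's solution.

A refresh requires a change in log-slope of at least $\log1.05>0.04$. So if two successive refreshes of an index both occur in good cells, that index contributes at least $0.02$ to $Y$ between them. The total number of refreshes is therefore $\tilde O(|\mathcal S|+NX+Y)$.

*Work.* Let $S_l$ count the non-zeros at level $l$, so that $\mathbb ES_l\le48S/J^l$. Apply Markov's inequality to $X$, $Y$, $|\mathcal S|$ and each $S_l$, in every phase. With probability at least $0.95$, all of them are within logarithmic factors of the bounds above. On this event, and without repairs, the depth is $\tilde O(N)$ and the work has four parts.

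- Non-leaf passes cost $\tilde O(\sum_lJ^{l+1}S_l+NB)=\tilde O(JS)$.
- Inner products within groups and residuals at the leaves cost $\tilde O((N+X)S_r)=\tilde O(S)$.
- The $\tilde O(NB+X)$ linear solves cost $O(Ns)$ each, for a total of $\tilde O(\tau s)$.
- The $\tilde O(JN^2)$ refreshes cost $\tilde O(s^2)$ each, for a total of $\tilde O(J\tau s)$.

Since $J=O(\tau^{1/(3r)})$ and $s=\min\{d,N\}$, the theorem follows. ∎
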